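# Exact Locally Constrained Decision Making with Few Columns via Ranked Column Generation

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study linear programs in which $N$ agents with private polyhedra are tied together by $d$ coupling constraints. The Two-Stage Distributed Simplex solves them in finite time, using messages of up to $N+d$ columns. We give a randomized algorithm for the same asynchronous, directed, time-varying networks that always finds a common optimal solution or detects unboundedness or infeasibility. A message carries at most two columns and $N+O(\log(Nm))$ further bits, where each agent is assumed to list its polyhedron by at most $m$ points and rays. In expectation, only $O(d(N+d)\log^3(dNm))$ distinct columns are ever sent, and the running time is at most that many flooding times of the network. Neither bound depends on the numerical data. The time bound counts communication only; local computation is polynomial in $m$.

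## I. Introduction

Agents that share a few resources often have complicated private constraints. A basic question is how much of this private information they must exchange to reach an exactly optimal joint decision.

Bürger, Notarstefano and Allgöwer [1] combined constraints consensus [2] and the distributed simplex [3] with column generation. Their Theorem 4.4 establishes agreement in finite time, without an explicit bound. Each message is a basis of up to $N+d$ columns. The approach was extended to convex programs, with asymptotic convergence [4], and to generalized assignment, with finite convergence [5]. Iterative methods for coupled problems, such as [6], [7], converge only in the limit.

Quantitative bounds follow from three other lines of work. Let $m$ bound the number of columns of one agent.

- Clarkson's algorithm [8] and its distributed version [9] apply to the dual of the master program, which has $N+d$ variables. They sample a number of columns that is logarithmic in $m$ but cubic in $N+d$.
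- Multidimensional search [10] is nearly linear in $N$ but exponential in $d$.
- Methods for decomposable convex optimization [11], [12] are nearly linear in $N$ and polynomial in $d$, but their cost grows with the required accuracy. Exact methods in the oracle model depend on the encoding length or on a condition number [13].

Our contribution is an exact algorithm that exchanges $O(d(N+d)\log^3(dNm))$ columns in expectation, provided that the agents can enumerate their own columns. To our knowledge, this is the first bound that is at once nearly linear in $N$, polynomial in $d$ and $\log m$, and independent of the numerical data. For $d\le N$ it amounts to $O(d\log^3(Nm))$ columns per agent on average. We retain the three conclusions of [1, Theorem 4.4], add a time bound, and reduce a message from $N+d$ columns to two.

We use Clarkson's doubling of weights [8], the threshold rounding of online set cover [14], [15], and the least-norm tie-breaking of [4]. The new ingredient is the choice of the weights to be doubled, which compares different agents by rank. This comparison is related to the singleton case of a problem of Talagrand, see [16]. Our count of possible executions is in the spirit of Moser and Tardos [17].

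Section II fixes the problem and the network model. Section III recalls column generation and isolates a small set of columns that measures progress. Section IV contains the algorithm and the main theorem.

## II. Problem Statement

### A. Distributed Linear Programs

Let $N\ge2$ and $d\ge1$. We consider

$$OP:\qquad \phi^*:=\min_{x_i\in\mathcal X_i}\ \sum_{i=1}^N \mathrm c_i^Tx_i\quad\text{s.t.}\quad\sum_{i=1}^N \mathrm A_ix_i=\mathrm b_0\in\mathbb R^d .$$

Each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is a nonempty, possibly unbounded polyhedron. Agent $i$ knows its identifier, $N$, $\mathrm b_0$, and its own data $\mathrm c_i,\mathrm A_i,\mathcal X_i$. No nondegeneracy is assumed.

Every nonempty polyhedron is the convex hull of finitely many points plus the cone of finitely many rays [18]. Each agent fixes such a list of generators, and $m\ge2$ bounds the lengths of these lists. If $\mathcal X_i$ is given by $q_i$ inequalities, a list of length $(q_i+2)^{O(n_i)}$ exists. Hence $\log m$ is polynomial in the local dimensions, although $m$ may be exponential.

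### B. Communication Network and Distributed Algorithm

Communication follows a time-dependent digraph $\mathcal G_c(t)$, with finitely many transmissions in any bounded interval. An edge $(i,i')$ at time $t$ delivers to $i'$ a message computed from the state of $i$ just before $t$. Local computations are treated as instantaneous. The connectivity requirement is that of [1].

**Assumption 2.1 (Periodic strong connectivity):** For some $T_c>0$, the union of the graphs over every interval $(t,t+T_c]$ is strongly connected.

A *flooding time* is a number $F$ such that, in every interval $(t,t+F]$, each agent reaches each other agent along edges that occur at increasing times. One can always take $F=(N-1)T_c$. In a static synchronous network one can take the diameter. The agents need no clock and know neither $F$ nor $T_c$.

## III. A Review on Column Generation

### A. Extensive Problem Representation

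A generator $x$ of $\mathcal X_i$ gives a *column* $h$ with data $c_h=\mathrm c_i^Tx$ and $A_h=\mathrm A_ix$. It is called a point or a ray of agent $i$ according to the type of $x$. Let $H$ be the set of all columns.

A set $S\subseteq H$ is *admissible* if it contains a point of every agent. Its master program is

$$MP(S):\qquad \min_{\lambda\ge0}\sum_{h\in S}c_h\lambda_h\quad\text{s.t.}\quad\sum_{h\in S}A_h\lambda_h=\mathrm b_0,\qquad \sum_{h\in S\text{ point of }i}\lambda_h=1\ \ \text{for all } i.$$

The program $MP(H)$ is the Dantzig–Wolfe reformulation of $OP$ [19]. The agents *agree on a common optimal solution* if they all hold the same optimal $\lambda$ for $MP(H)$, together with the columns in its support. Each agent then recovers $x_i$ from its own generators.

### B. Column Generation

A *price* is a vector $p=(y_0,y)\in\{0,1\}\times\mathbb R^d$. The *gain* of a column is

$$u_h(p)=y^TA_h-y_0c_h.$$

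Let $M_i^S(p)$ be the largest gain of a point of agent $i$ in $S$, and put

$$Q_S(p)=\begin{cases}\mathrm b_0^Ty-\sum_iM_i^S(p)&\text{if }u_h(p)\le0\text{ for all rays }h\in S,\\-\infty&\text{otherwise.}\end{cases}$$

Then $Q_S\ge Q_H$. By Farkas' lemma, $MP(S)$ is infeasible if and only if $Q_S(0,y)>0$ for some $y$. If $MP(S)$ is feasible, its value is $\sup_yQ_S(1,y)$ by duality.

Unless $MP(S)$ is unbounded, we select a unique price $p(S)$.

- If $MP(S)$ is infeasible, $p(S)=(0,y)$, where $y$ has least Euclidean norm subject to $Q_S(0,y)\ge1$. By homogeneity, $Q_S(p(S))=1$.
- If $MP(S)$ has a finite optimum, $p(S)=(1,y)$, where $y$ is the maximizer of $Q_S(1,\cdot)$ of least norm.

At $p=p(S)$, a column is *improving* if it is a ray with positive gain, or a point of some agent $i$ with gain above $M_i^S(p)$. No column is improving exactly when $Q_H(p)=Q_S(p)$. In that case, either $y_0=0$ and $OP$ is infeasible, or $y_0=1$ and every optimal solution of $MP(S)$ is optimal for $MP(H)$.

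**Lemma 3.1 (Witness set):** There is an admissible set $B$ with $|B|\le3N+2d+2$ such that

$$Q_B(p(S))<Q_S(p(S))$$

for every admissible $S$ for which $p(S)$ is defined and some column is improving.

*Proof:* For fixed $y_0$, each column imposes a linear constraint on $(y,\pi)\in\mathbb R^{d+N}$. The constraint is $u_h+\pi_i\le0$ for a point of agent $i$, and $u_h\le0$ for a ray. Put $g=\mathrm b_0^Ty+\sum_i\pi_i$. Then $Q_S(y_0,y)$ is the maximum of $g$ over $\pi$ under the constraints of $S$.

Let $y^*$ be the $y$-part of $p(H)$ when that price is defined. Define convex sets $C_0,C_1\subseteq\mathbb R^{d+N}$ as follows.

| $OP$ | $C_0$ | $C_1$ |
|---|---|---|
| infeasible | $\{g\ge1,\ \lVert y\rVert<\lVert y^*\rVert\}$ | $\emptyset$ |
| finite optimum | $\{g\ge1\}$ | $\{g>\phi^*\}\cup\{g=\phi^*,\ \lVert y\rVert<\lVert y^*\rVert\}$ |
| unbounded | $\{g\ge1\}$ | $\mathbb R^{d+N}$ |

For each $y_0$, no element of $C_{y_0}$ satisfies all constraints of $H$. By Helly's theorem, at most $d+N+1$ columns already exclude all of $C_{y_0}$. Let $B$ consist of these columns, for both values of $y_0$, and one point of every agent.

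Suppose that $p=p(S)=(y_0,y)$ satisfies $Q_B(p)\ge Q_S(p)$. Then some $(y,\pi)$ with $g\ge Q_S(p)$ satisfies the constraints of $B$, and therefore lies outside $C_{y_0}$.

If $y_0=0$, then $g\ge1$, so $OP$ is infeasible and $\|y\|\ge\|y^*\|$. Since $Q_S(0,y^*)\ge1$, uniqueness gives $y=y^*$. Thus $Q_H(p)=1=Q_S(p)$.

If $y_0=1$, then $OP$ is feasible, and $\phi^*$ is finite because $C_1$ is not the whole space. We have

$$g\ge Q_S(p)\ge Q_S(1,y^*)\ge\phi^*.$$

Since $(y,\pi)\notin C_1$, equality holds throughout and $\|y\|\ge\|y^*\|$. Again $y=y^*$, and $Q_H(p)=\phi^*=Q_S(p)$.

In both cases no column is improving. ■

The set $B$ is used only in the analysis.

## IV. Ranked Column Generation Algorithm

### A. Distributed Elections

Fix an integer $k\ge1$, which controls the message size. An *item* is a column or a number, with an identifying tag of $O(\log(Nm))$ bits. Numbers are ordered by value with ties broken by tag, and columns are ordered by tag.

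In an *election*, the agents nominate items, and everyone learns the $k$ largest nominations, or all of them if there are fewer. Elections can be implemented by flooding with acknowledgements.

**Lemma 4.1 (Elections):** A sequence of $\nu$ elections, whose nominations may depend on earlier results, can be completed by time $\nu F$. Each message contains at most $2k$ items, $N$ bits, and an election counter.

*Proof:* For its current election, an agent stores the $k$ largest items it has seen. It also stores the set of agents whose nominations are accounted for, initially only itself. It sends these data, the counter, and the result of the previous election.

Messages from the same election are merged by taking the $k$ largest items and the union of the sets. An agent advances when its set is complete, or when it receives the result from an agent in the next election. Older messages are ignored. After its last election, an agent keeps forwarding the result. Results are clearly correct, and two agents are never more than one election apart.

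Suppose that everyone has entered a given election by time $t$. Follow a time-respecting path from $i$ to $i'$ in $(t,t+F]$. By induction, each agent reached has either finished this election or has $i$ in its set. This holds for every $i$, so $i'$ has finished by time $t+F$. ■

### B. Two-Stage Column Generation with Ranked Weights

Put

$$\Lambda=(d+2)\ln(5Nm^2),$$

and let $J$ be the least power of two with $J\ge N$. A random *level* $j\in\{1,2,4,\dots,J\}$ has probability $1/(2j)$ if $j<J$, and $1/J$ if $j=J$. Its mean is $1+\frac12\log_2J$.

All agents store the same set $S$ of *published* columns. The owner of column $h$ privately keeps a weight $w_h$, initially $1/m$, and a threshold $\xi_h$. The thresholds are drawn once, independently and uniformly from $(0,1]$. We write $w(W)=\sum_{h\in W}w_h$.

An unpublished column is *due* if $w_h\ge\xi_h$ or if its owner has marked it. To *publish*, the agents hold elections among the due columns and add the winners to $S$, until an election returns fewer than $k$ items.

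At a price $p$, the *baseline* $\beta_i$ is the smallest gain $v$ of a point of agent $i$ such that

$$w(\{h\text{ point of }i:\ u_h(p)>v\})<2\Lambda .$$

The *surplus* of the agent is

$$\sigma_i=\max\{M_i^S(p)-\beta_i,\,0\}.$$

The baseline is determined by the price and the weights alone. This is what will allow us to count the possible executions.

Each iteration has two stages. The first solves the master program and tests for termination. The second ranks the surpluses and doubles the weights above a common cutoff.

> **Algorithm: Ranked Column Generation**
>
> **Initialization.** Determine $m$ by an election. Each agent sets its weights, draws its thresholds, and marks one of its points. Publish. Then repeat the two stages.
>
> **(S-I)**
> 1. Solve $MP(S)$ with a common deterministic solver. If it is unbounded, stop and report unboundedness. Otherwise compute $p=p(S)$.
> 2. Each agent with an improving column nominates its identifier. If there is no nomination, stop: report infeasibility if $y_0=0$, and the solution of $MP(S)$ if $y_0=1$. Otherwise, the agent with the largest nominated identifier marks its first improving column.
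>
> **(S-II)**
> 1. Agent 1 draws a fresh level $j$ and announces it by an election.
> 2. If $j\le N$, find the $j$th largest surplus $\theta$ by $\lceil j/k\rceil$ elections. If $j>N$, put $\theta=0$.
> 3. Let $V$ consist of all rays with positive gain and, for each $i$, all points of $i$ with $u_h(p)>\beta_i+\theta$. Each agent doubles the weights of its columns in $V$.
> 4. Publish.

**Remark 4.2 (Message size):** For $k=1$, a message has at most $2(d+1)$ real numbers and $N+O(\log(Nm))$ further bits. The bound on the counter follows from Steps 1 and 6 below. A basis in [1] has up to $(N+d)(d+1)$ real numbers. If the agents share a clock and know a flooding time $F$, each election can simply occupy an interval of length $F$. A message then consists of $k$ items only. □

**Remark 4.3 (Private information):** The only columns that leave their owners are those that enter $S$. Apart from these, the agents disclose their surpluses, their list lengths, and whether they have an improving column. Generators and local inequalities are never transmitted. □

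**Theorem 4.4 (Analysis of Ranked Column Generation):** Consider $OP$, where each agent holds a list of at most $m$ generators of its polyhedron, on a network satisfying Assumption 2.1. For every outcome of the random draws, all agents reach a final decision in finite time, and they

(i) agree on a common optimal solution, if $OP$ has one;

(ii) detect unboundedness, if $OP$ is unbounded;

(iii) detect infeasibility, if $OP$ is infeasible.

Moreover, let $F$ be a flooding time and $\ell=\log(dNm)$. In all three cases,

(iv) the expected number of distinct columns transmitted is $O\big(d(N+d)\ell^3\big)$;

(v) the expected time until all agents have decided is

$$O\!\left(F\,(N+d)\,\ell\,\Big(1+\frac{d\ell^2}{k}\Big)\right).$$

The implied constants are absolute. □

*Proof:* Election results do not depend on the communication schedule. We may therefore analyze the iterations without reference to the network. Let $T$ be the number of iterations that reach (S-II). We regard the levels $j_1,j_2,\dots$ as drawn in advance and put $L_s=j_1+\dots+j_s$.

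*Step 1: Correctness.* An improving column is unpublished, so each of the $T$ iterations enlarges $S$. Hence $T\le Nm$. If $MP(S)$ is unbounded, so is $OP$. The other two stopping decisions are correct by Section III-B. Together with Lemma 4.1, this proves (i)–(iii).

We will repeatedly use the following invariant. At the start of an iteration,

$$h\notin S\quad\Longrightarrow\quad \xi_h>w_h. \tag{1}$$

*Step 2: There are few possible sets $V$.* A family of $n$ linear forms on $\mathbb R^q$ has at most $(2n+1)^q$ sign vectors in $\{-,0,+\}^n$. This follows from the usual recursion $f(n,q)\le f(n-1,q)+2f(n-1,q-1)$.

Consider the following forms in $(p,\theta)\in\mathbb R^{d+2}$:

- $u_h-u_{h'}$ and $u_h-u_{h'}-\theta$, for points $h,h'$ of the same agent;
- $u_h$, for rays $h$.

There are at most $2Nm^2$ forms, and hence at most $e^\Lambda$ sign vectors. Given the weights, the sign vector determines a point attaining each baseline, and then determines $V$. So for given weights there are at most $e^\Lambda$ possible sets $V$.

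*Step 3: Published columns reach the baselines.* Call an iteration *regular* if $M_i^S(p)\ge\beta_i$ for all $i$. We show that

$$\Pr(\text{some iteration is not regular})\le\frac1{Nm}. \tag{2}$$

Suppose $M_i^S(p)<\beta_i$, and let $W$ be the set of points of $i$ with gain above $M_i^S(p)$. By the minimality of $\beta_i$, we have $w(W)\ge2\Lambda$. By (1), no column of $W$ has reached its threshold. The set $W$ is determined by a sign vector and a point attaining $M_i^S(p)$. It therefore belongs to a fixed family of at most $Nm\,e^\Lambda$ sets.

Fix a set $W$ in this family. Let $w^s$ denote the weights after $s$ iterations, frozen after termination. Define

$$Y_s=\begin{cases}\prod_{h\in W}(1-w_h^s)^{-1}&\text{if }\xi_h>w_h^s\text{ for all }h\in W,\\0&\text{otherwise.}\end{cases}$$

The algorithm uses thresholds only by comparing them with weights. Condition on all comparisons through iteration $s$ and on $j_1,\dots,j_{s+1}$. This determines $w^{s+1}$. The thresholds not yet reached remain independent and uniform on the intervals $(w_h^s,1]$. Thus $Y_s$ is a nonnegative supermartingale with $\mathbb EY_0=1$.

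Whenever $Y_s\neq0$, we have $Y_s\ge e^{w^s(W)}$. The maximal inequality for nonnegative supermartingales gives $\Pr(\sup_sY_s\ge e^{2\Lambda})\le e^{-2\Lambda}$. Summing over the family yields $Nm\,e^{-\Lambda}\le1/(Nm)$, which proves (2).

*Step 4: The number of iterations.* A point in $V$ lies strictly above its baseline, so its weight is less than $2\Lambda$. A ray in $V$ is unpublished, so its weight is less than $1$ by (1). Consequently, each weight is doubled at most $\log_2(4\Lambda m)$ times.

We claim that a regular iteration reaching (S-II) doubles at least $1/4$ columns of $B$ in expectation over its level.

If a ray of $B$ has positive gain, it is doubled at every level. Otherwise Lemma 3.1 gives $\sum_iM_i^B(p)>\sum_iM_i^S(p)$. Put $a_i=M_i^B(p)-\beta_i$. By regularity,

$$\sum_ia_i>\sum_i\sigma_i .$$

Sort the two sequences separately in nonincreasing order. Some rank $r\le N$ must satisfy $a_{(r)}>\sigma_{(r)}$.

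Let $j$ be the power of two with $r\le j<2r$. If this level is drawn, then $\theta\le\sigma_{(r)}<a_{(r)}$. At least $r$ agents then have $a_i>\theta$, and each of them contributes a column of $B$ to $V$. This level has probability at least $1/(4r)$, which proves the claim.

The expected number of regular iterations among the $T$ is therefore at most $4|B|\log_2(4\Lambda m)$. By (2) and $T\le Nm$, the others contribute at most $1$ in expectation. Hence

$$\mathbb ET\le4|B|\log_2(4\Lambda m)+1=O((N+d)\ell). \tag{3}$$

The event $\{T\ge s\}$ is independent of $j_s$. It follows that

$$\mathbb EL_T=\big(1+\tfrac12\log_2J\big)\,\mathbb ET=O((N+d)\ell^2). \tag{4}$$

*Step 5: The number of columns.* In iteration $s$, write $V_s$ for the doubled set and put $I_s=\{i:\sigma_i>\theta\}$. Then $|I_s|<j_s$. Let $V_s^\circ$ be $V_s$ with the points of the agents in $I_s$ removed.

By the definition of the baselines, the weights before doubling satisfy

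$$w^{s-1}(V_s\setminus V_s^\circ)\le2\Lambda j_s. \tag{5}$$

Every column of $V_s^\circ$ is unpublished. This is clear for rays. For a point of an agent $i\notin I_s$, it follows from

$$u_h(p)>\beta_i+\theta\ge\beta_i+\sigma_i\ge M_i^S(p).$$

By (1), a heavy set $V_s^\circ$ thus requires many thresholds to be missed. Since $V_s^\circ$ itself depends on the thresholds, we bound its weight by considering all possible executions at once.

Condition on the entire sequence of levels. The thresholds remain independent and uniform. A *record* of length $n\ge0$ is a sequence $R=(V_s,I_s)_{s\le n}$ such that:

- $I_s$ is a set of fewer than $j_s$ agents;
- $V_s$ is produced by the rule in (S-II), for some $p$ and $\theta$, from the weights obtained by doubling $V_1,\dots,V_{s-1}$.

Given the earlier entries, Step 2 leaves at most $e^\Lambda$ choices for $V_s$. There are at most $(N+1)^{j_s-1}\le e^{\Lambda(j_s-1)}$ choices for $I_s$. So there are at most $e^{\Lambda L_n}$ records of length $n$. Writing $|R|$ for the length, we get

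$$\sum_R e^{-2\Lambda L_{|R|}}\le\sum_{n\ge0}e^{-\Lambda n}\le2. \tag{6}$$

A fixed record determines final weights $w_h^R$. Let $\bar w_h^R$ be the weight of $h$ just before the last iteration of $R$ in which $h\in V_s^\circ$, or zero if there is none. These numbers do not depend on the thresholds. Define

$$X_R=\begin{cases}\sum_h\bar w_h^R&\text{if }\xi_h>\bar w_h^R\text{ for all }h,\\-\infty&\text{otherwise,}\end{cases}
\qquad
Z_R=\#\{h:\xi_h\le w_h^R\}-2w^R(H).$$

Independence of the thresholds gives

$$\mathbb Ee^{X_R}=\prod_h\max\{1-\bar w_h^R,0\}\,e^{\bar w_h^R}\le1,
\qquad
\mathbb Ee^{Z_R}\le\prod_h\big(1+(e-1)w_h^R\big)e^{-2w_h^R}\le1 .$$

Let $X$ and $Z$ be the values for the record of length $T$ that actually occurs. The value $X$ is finite by (1). Now $e^{X-2\Lambda L_T}$ is one term of the sum $\sum_Re^{X_R-2\Lambda L_{|R|}}$, so its conditional expectation is at most $2$ by (6). The same holds for $Z$. Averaging over the levels and applying Jensen's inequality gives

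$$\mathbb EX\le2\Lambda\,\mathbb EL_T+1,\qquad \mathbb EZ\le2\Lambda\,\mathbb EL_T+1. \tag{7}$$

A column doubles its weight whenever it belongs to $V_s^\circ$. Summing a geometric series for each column gives

$$\sum_{s\le T}w^{s-1}(V_s^\circ)\le2X.$$

The initial total weight is at most $N$. With (5), the final total weight satisfies

$$w^T(H)\le N+2\Lambda L_T+2X .$$

Every published column was either marked or has reached its threshold. The final set $S$ therefore satisfies

$$|S|\le N+T+Z+2w^T(H)\le3N+T+4\Lambda L_T+4X+Z.$$

Using (3), (4), (7) and $\Lambda=O(d\ell)$, we obtain

$$\mathbb E|S|\le3N+\mathbb ET+14\Lambda\,\mathbb EL_T+5=O\big(d(N+d)\ell^3\big).$$

Only due columns are transmitted, and all of them enter $S$. This proves (iv).

*Step 6: Time.* Publishing $n$ columns takes at most $1+n/k$ elections. Apart from publishing, iteration $s$ takes at most $3+j_s/k$ elections. Including the initialization and the final test, the total is at most

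$$4T+3+\frac{L_T+|S|}{k}.$$

Statement (v) follows from Lemma 4.1, (3), (4) and (iv). ■

### C. Discussion

The usual reweighting rule doubles every improving column. That set depends on a separate cutoff for each of the $N$ agents, and the count in Step 5 would then give a bound quadratic in $N$. Our set $V$ depends only on the earlier weights and on the $d+2$ numbers $(p,\theta)$. Step 4 shows that this single cutoff suffices for progress.

For fixed $d$, the bound (iv) is optimal up to logarithmic factors in $N$ and $m$. Indeed, a common solution of the master program contains a point of every agent, so at least $N$ columns must be disclosed.

The time bound is nearly optimal in a more restricted sense. Consider synchronous networks that are connected in every round, where an adversary chooses the edges after seeing the messages. Suppose that each node can broadcast one token per round, and that tokens can only be stored, copied and forwarded. Dutta et al. [20] prove that spreading $N$ tokens, initially one per node, requires $\Omega(N^2/\log N)$ rounds, even with randomization and central control. This lower bound applies to algorithms that reach a common master solution by forwarding one uncoded column per message. In these networks $F=N-1$ is a flooding time. For fixed $d$, the clocked variant of Remark 4.2 with $k=1$ takes $O(N^2\log^3(Nm))$ expected rounds. We make no optimality claim for longer or coded messages, or for the dependence on $d$.

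The improvement over [1] has two local costs. First, each agent stores all of $S$, whose expected size can exceed that of a basis by a factor $O(d\ell^3)$. Second, an agent evaluates and sorts its own columns in each iteration, whereas the algorithm of [1] solves one local linear program. Our local work is thus polynomial in $m$, but need not be polynomial in an inequality description of $\mathcal X_i$. Theorem 4.4 concerns the new algorithm and gives no bound for the original Two-Stage Distributed Simplex.

## V. Conclusions

Agents that can enumerate their own columns can solve a locally constrained linear program exactly while exchanging $O(d(N+d)\log^3(dNm))$ columns in expectation. The algorithm works on asynchronous, periodically strongly connected digraphs with two columns per message. It handles degenerate, unbounded and infeasible programs, and its bounds do not depend on the numerical data. We leave open whether the same bounds can be attained deterministically, or with local computations polynomial in the inequality descriptions.

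## References

[1] M. Bürger, G. Notarstefano, and F. Allgöwer, "Locally constrained decision making via two-stage distributed simplex," in *Proc. IEEE CDC-ECC*, 2011.

[2] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[3] M. Bürger, G. Notarstefano, F. Bullo, and F. Allgöwer, "A distributed simplex algorithm for degenerate linear programs and multi-agent assignments," *Automatica*, vol. 48, pp. 2298–2304, 2012.

[4] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Trans. Automatic Control*, vol. 59, 2014.

[5] A. Testa and G. Notarstefano, "Generalized assignment for multi-robot systems via distributed branch-and-price," arXiv:2004.11857.

[6] A. Camisa, F. Farina, I. Notarnicola, and G. Notarstefano, "Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs," arXiv:2010.14489.

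[7] Y.-U. Kim and H.-S. Ahn, "Distributed optimization with coupled constraints over time-varying digraph," arXiv:2604.10422.

[8] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[9] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proc. PODS*, 2019.

[10] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel, "Block-structured integer and linear programming in strongly polynomial and near linear time," in *Proc. SODA*, 2021.

[11] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," in *Proc. NeurIPS*, 2022.

[12] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024.

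[13] D. Dadush, L. A. Végh, and G. Zambelli, "On finding exact solutions of linear programs in the oracle model," arXiv:2606.11820.

[14] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor, "The online set cover problem," *SIAM J. Computing*, vol. 39, 2009.

[15] N. Buchbinder and J. Naor, "The design of competitive online algorithms via a primal-dual approach," *Foundations and Trends in Theoretical Computer Science*, vol. 3, 2009.

[16] K. Frankston, J. Kahn, and J. Park, "On a problem of M. Talagrand," *Random Structures & Algorithms*, vol. 61, 2022.

[17] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, vol. 57, 2010.

[18] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] G. B. Dantzig and P. Wolfe, "The decomposition algorithm for linear programs," *Econometrica*, vol. 29, pp. 767–778, 1961.

[20] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola, "On the complexity of information spreading in dynamic networks," in *Proc. SODA*, 2013.
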